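# What a single wavelet can do for cusps of unknown sharpness

Claude

*Autonomous unpublished manuscript*

**Summary**

A cusp in a noisy function is commonly located by maximizing the absolute value of a wavelet transformation. We ask how accurate this estimate can be when the sharpness of the cusp is unknown and the wavelet may be any nonrandom real filter with shrinking support. The function, observed in white noise of level $\tau$, is a symmetric cusp of order $\alpha\in(0,1)$ plus a background of unspecified Hölder order greater than $\alpha$. We find all functions $\rho$ such that one filter gives error at most $\tau^{\rho(\alpha)-o(1)}$ for every $\alpha$. For $\alpha\le 1/2$, ignorance of $\alpha$ costs nothing in the exponent. For $\alpha>1/2$ and nonincreasing $\rho$, the exact condition is $\rho(\alpha)+\int_{1/2}^{\alpha}\rho\le1$. In particular, no filter has the best exponent at two orders above $1/2$, and the exponent $e^{1/2-\alpha}$ is attainable there and cannot be improved at one order without a loss at another. We also characterize what can be gained by letting the data choose among a fixed number of filters.

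*Some key words:* adaptation; Cameron–Martin formula; convergence rate; linear filter; sharp cusp; wavelet transformation; white noise model.

## 1. Introduction

Many methods for locating a sudden change consist of two steps: pass the data through a linear filter, and report the point at which the output is largest. Edge detectors (Canny, 1986), kernel estimates of a change-point (Müller, 1992) and kernel estimates of a mode (Eddy, 1980) are built in this way. Wang (1995) used a wavelet at a fine scale to locate a cusp of order $\alpha$ in white noise of level $\tau$. Apart from logarithms, his rate is $\tau^{2/(2\alpha+1)}$ when the scale is tuned to $\alpha$, and $\tau^{2/3}$ when $\alpha$ is unknown. He remarked that the type of wavelet is immaterial for continuous observations, and left the choice of wavelet and scale open.

A filter need not live at one scale, however. It might combine a narrow spike for sharp cusps with broad shoulders for blunt ones. Which rates can one filter deliver for all orders at once?

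Later work has mostly changed the estimate. Raimondo (1998) removed the logarithm from the rate for known $\alpha$. Neumann (1997) and Goldenshluger, Tsybakov & Zeevi (2006) showed, in related deconvolution models, that extra smoothness of the background permits faster rates above order $1/2$. The latter authors also noted that maximizing a smoothed first derivative misses those rates. Goldenshluger, Juditsky, Tsybakov & Zeevi (2008) gave an adaptive procedure. Dachian, Kordzakhia, Kutoyants & Novikov (2018) surveyed the parametric theory. For the mode of a density, adaptation was studied by Ehm (1996) and Klemelä (2005), and Arias-Castro, Qiao & Zheng (2021) attained the optimal rate at a peak of unknown order by recursive refinement. These adaptive methods let the data steer the smoothing. Work on optimal filters, such as that of Canny and Eddy, optimizes a shape at a single scale. We know of no earlier description of the rates attainable simultaneously by an arbitrary filter.

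We give such a description. As in the comparison of linear and nonlinear curve estimates by Donoho & Johnstone (1998), linearity costs a power of the noise level. As in the adaptation problem of Hadiji (2019) for bandits, the answer is a family of incomparable rate functions. The main difficulty is the lower bound: the maximizer is not linear in the data, and the filter may be unbounded, oscillating and different for each $\tau$.

Sections 2 and 3 describe the model and the filters. Section 4 states the results, and Section 5 discusses their scope. The Appendix contains the proofs.

## 2. The white noise model

We observe
$$Y(dx)=f(x)\,dx+\tau W(dx),\qquad x\in[0,1],$$
where $W$ is a standard Wiener process and $\tau\to0$. For $0<\alpha<1$, let $\mathcal F_\alpha$ consist of the functions
$$f(x)=A|x-\theta|^\alpha+R(x),\qquad A\neq0,\quad 0<\theta<1, \tag{1}$$
where $R$ is Hölder continuous on $[0,1]$ of some order $\beta\in(\alpha,1]$ and is continuously differentiable away from $\theta$. None of $\alpha,\beta,A,R$ is known. Such a function satisfies the assumptions of both parts of Theorem 2 of Wang (1995), so our negative results apply under those assumptions too.

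An estimate $\hat\theta$ has *profile* $\rho:(0,1)\to[0,\infty)$ if
$$\mathrm{pr}(|\hat\theta-\theta|>\tau^r)\to0$$
for every $\alpha\in(0,1)$, every fixed $f\in\mathcal F_\alpha$ and every $r<\rho(\alpha)$. Nothing is required where $\rho(\alpha)=0$.

## 3. Wavelet transformation with a general filter

A *filter* is a family of nonrandom, nonzero, real functions $\psi_\tau\in L^2(\mathbb R)$, vanishing outside $[-\ell_\tau,\ell_\tau]$ with $\ell_\tau\to0$, for which
$$TY(x)=\int\psi_\tau(x-y)\,Y(dy)$$
has continuous paths. Its estimate is
$$\hat\theta=\mathop{\arg\max}_{\ell_\tau\le x\le1-\ell_\tau}|TY(x)|. \tag{2}$$
Examples are a Daubechies wavelet at a scale tending to zero, and any finite linear combination of such wavelets with coefficients depending on $\tau$. No moment condition is imposed. A profile is *attainable* if (2) has that profile for some filter.

## 4. Estimation

### 4·1. One filter

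Write $\bar\rho(\alpha)=\sup\{\rho(\gamma):\alpha\le\gamma<1\}$, so that $\bar\rho=\rho$ when $\rho$ is nonincreasing.

**Theorem 1.** *A profile $\rho$ is attainable if and only if*
$$\rho(\alpha)\le \frac{2}{2\alpha+1}\qquad(0<\alpha\le\tfrac12), \tag{3}$$
$$\bar\rho(\alpha)+\int_{1/2}^{\alpha}\bar\rho(\gamma)\,d\gamma\le1\qquad(\tfrac12<\alpha<1). \tag{4}$$

Taking $\rho$ to vanish at all points but one shows that $\rho_0(\alpha)=2/(2\alpha+1)$ is the best exponent available to a filter designed for a known $\alpha$. Below $1/2$ these exponents are all compatible. Above $1/2$, accuracy at sharper cusps is charged, through the integral, to every blunter cusp.

**Corollary.**

*(a) If an attainable profile equals $\rho_0$ at some $\alpha_*>1/2$, then it is at most $\rho_0(\alpha_*)$ throughout $(1/2,1)$. Hence it equals $\rho_0$ at no other point of that interval.*

*(b) The profile equal to $\rho_0$ on $(0,1/2]$ and to $e^{1/2-\alpha}$ on $(1/2,1)$ is attainable, and no other attainable profile dominates it.*

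*(c) The same holds with $2/3$ in place of $e^{1/2-\alpha}$.*

*(d) The largest $\kappa$ for which $\kappa\rho_0$ is attainable is $\{2/3+\log(3/2)\}^{-1}\approx0.933$.*

For (a), condition (4) at $\alpha_*$ forces $\bar\rho$ to be constant on $(1/2,\alpha_*]$. The profile in (b) gives equality in (4) everywhere. For (c), let $\alpha\to1$ in (4). For (d), note that $y^{-1}+\log y$ increases on $(1,3/2)$.

By (c), Wang's exponent $2/3$ can be raised to $\rho_0$ for all $\alpha\le1/2$ at no cost. It cannot be raised at any larger $\alpha$ without being lowered elsewhere.

### 4·2. Construction of the wavelet

Let $\rho$ satisfy (3) and (4). Put $u=\rho_0$ on $(0,1/2]$ and $u=\bar\rho$ on $(1/2,1)$. Then $u$ is nonincreasing, and $U(\alpha)=\int_{1/2}^\alpha u$ is concave.

Let $\phi\ne0$ be real, even, twice continuously differentiable and supported in $[-1,1]$, with zero integral and nonnegative Fourier transform. The rescaled autocorrelation of a sufficiently smooth Daubechies wavelet will do. Write $\phi_s(x)=s^{-1}\phi(x/s)$, $L=|\log\tau|$ and $\varepsilon=\tau L^2$, and let $\mathcal S$ be the set of powers of two in $[\tau^2,1/L]$. Define
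$$\psi_\tau=\sum_{s\in\mathcal S}c(s)\phi_s,\qquad c(s)=\inf_{0<\gamma<1}\varepsilon^{U(\gamma)}s^{1-\gamma}. \tag{5}$$

**Theorem 2.** *For the filter (5), every $\alpha$ with $u(\alpha)>0$ and every $f\in\mathcal F_\alpha$,*
$$\mathrm{pr}\{|\hat\theta-\theta|\le(\tau\log^2\tau)^{u(\alpha)}\}\to1.$$

The construction suggests a heuristic for (4). A background almost as rough as the cusp tilts the output at scale $s$ with slope about $c(s)s^{\alpha-1}$. For accuracy $s_\alpha=\varepsilon^{u(\alpha)}$, this slope should be largest at $s_\alpha$, and (5) arranges this for all $\alpha$. The peak made by the cusp then stands about $\varepsilon^{U(\alpha)+u(\alpha)}$ above its surroundings, while the noise in the output is about $\varepsilon$. The peak survives if $U+u\le1$. The Appendix proves that no other filter avoids this constraint.

### 4·3. Several filters

Wang (1995) suggested trying several wavelets and keeping the best. Suppose that a fixed number $m$ of filters give estimates $\hat\theta_1,\dots,\hat\theta_m$, and that one of them is selected by an arbitrary measurable rule using all the data.

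**Theorem 3.** *There are $m$ filters and a selection rule whose estimate has profile $\rho$ if and only if $\rho\le\max(\rho_1,\dots,\rho_m)$ for some profiles $\rho_1,\dots,\rho_m$ satisfying (3) and (4). In particular, such a profile equals $\rho_0$ at no more than $m$ points of $(1/2,1)$.*

## 5. Concluding remark

The loss in Theorems 1 and 3 is due to the form of the estimate. As the work cited in Section 1 would suggest, it disappears when the data may choose among a growing number of scales. Indeed, let $\hat s$ be the smallest $s\in\mathcal S$ with $\max|\phi_s*Y|\ge\varepsilon s^{-1/2}$. By (6) and (7) below, with probability tending to one, $\hat s$ is of order $\varepsilon^{\rho_0(\alpha)}$ and the maximizer at that scale is within $\hat s$ of $\theta$. Thus Wang's practice of inspecting all levels achieves something that no single wavelet, and no fixed number of wavelets, can reproduce.

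Our results concern exponents; we do not claim that the logarithm in Theorem 2 is sharp. The negative results pass to any larger class of functions, but the construction uses the symmetry in (1). Complex filters, and backgrounds smoother than the cusp by a prescribed amount, are not treated.

## Appendix

### *Proofs*

Throughout, $\tau$ is small and $K$ denotes positive constants that do not depend on $\tau$.

*Proof of Theorem 2.* We may assume $A<0$. Since $|x|^\alpha$ is a positive multiple of $\int(1-\cos\omega x)|\omega|^{-1-\alpha}d\omega$, the function $g_\alpha=-\phi*|\cdot|^\alpha$ is a positive multiple of the characteristic function of a symmetric density. Hence
$$|g_\alpha|\le g_\alpha(0),\qquad g_\alpha(0)+g_\alpha\ge 1/K,\qquad g_\alpha(0)-g_\alpha(x)\ge1/K\quad(|x|\ge1). \tag{6}$$
On $[1/L,1-1/L]$ write $\phi_s*Y(x)=|A|s^\alpha g_\alpha\{(x-\theta)/s\}+e_s(x)$. Use the Hölder condition for $R$, and integration by parts with Lévy's modulus of continuity for $W$. With probability tending to one, for all $s\in\mathcal S$,
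$$\sup|e_s|+s\sup|e_s'|\le K\Delta(s),\qquad \Delta(s)=s^\beta+\tau(L/s)^{1/2}. \tag{7}$$
With sums over $\mathcal S$, put
$$D(d)=\sum_{s\le d}c(s)s^\alpha,\qquad V(d)=\sum_s c(s)\Delta(s)\min(1,d/s).$$
For $d=|x-\theta|$, (6) and (7) give
$$TY(\theta)-TY(x)\ge D(d)/K-KV(d),\qquad TY(\theta)+TY(x)\ge D(1)/K-KV(1).$$
It therefore suffices to show that $V(d)=o\{D(d)\}$ uniformly in $d\ge s_\alpha=\varepsilon^{u(\alpha)}$.

The function $\log c$ is concave in $\log s$, with slopes in $[0,1]$. Also $c(s)s^{\alpha-1}\le\varepsilon^{U(\alpha)}$, with equality at $s_\alpha$, because $U(\gamma)\le U(\alpha)+u(\alpha)(\gamma-\alpha)$. So $c(s)s^{\alpha-1}$ is nondecreasing before $s_\alpha$ and nonincreasing after it. Since $2\tau^2\le s_\alpha\le1/L$, rounding down to a power of two gives, for $d\ge s_\alpha$ and $s\in\mathcal S$,
$$c(s)s^\alpha\min(1,d/s)\le4D(d),\qquad \varepsilon^{U(\alpha)+u(\alpha)}=c(s_\alpha)s_\alpha^\alpha\le4D(d). \tag{8}$$
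The terms $s^\beta$ thus contribute at most $4D(d)\sum s^{\beta-\alpha}=o\{D(d)\}$ to $V(d)$.

The noise term at scale $s$ is $L^{-3/2}\varepsilon c(s)s^{-1/2}\min(1,d/s)$. We claim that it is at most $4L^{-3/2}D(d)$. If $\alpha>1/2$, this follows from $c(s)\le s^{1/2}$, (4) and (8). If $\alpha\le1/2$, then $\varepsilon=s_\alpha^{\alpha+1/2}$. For $s\ge s_\alpha$ we have $\varepsilon s^{-1/2}\le s^\alpha$, and (8) applies. For $s<s_\alpha$, note that $c(s)s^{-1/2}$ is nondecreasing up to $s_{1/2}\ge s_\alpha$, so $\varepsilon c(s)s^{-1/2}\le c(s_\alpha)s_\alpha^\alpha$, and (8) applies again. There are $O(L)$ scales, so the proof is complete. □

For the lower bounds we need six lemmas. The plan is to hide a stationary random background in $f$ and show that accuracy at order $\alpha$ forces the filter to have a broad band of large Fourier coefficients. That band then disturbs the estimate at every other order.

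Suppose that an estimate selected from $m$ filters has profile $\rho$. Fix a finite set $P$ of orders at which $\rho>0$. For $\alpha\in P$ put $r=(1-\delta)\rho(\alpha)$, where $0<\delta<1/8$ is so small that $\alpha+\delta<1$ and $19\delta\le r$ throughout $P$. Put $p=1/(12m)$. Constants may depend on all these choices.

We work on the circle $\mathbb R/\mathbb Z$, with Fourier coefficients $\hat g(n)$ and $\langle n\rangle=\max(1,|n|)$. For $\alpha\in P$, let $B$ be a centred stationary Gaussian process, independent of $W$, with $E|\hat B(n)|^2=\langle n\rangle^{-2\alpha-2\delta-1}$. By Kolmogorov's criterion its paths are Hölder of order $\beta=\alpha+\delta/2$. For a constant $b>0$ to be chosen, let $\Xi(dx)=bB(x)dx+\tau W(dx)$, and set
$$v_n^2=b^2\langle n\rangle^{-2\alpha-2\delta-1}+\tau^2,\qquad w_n=\langle n\rangle^{-\delta}v_n,$$
$$\|g\|_-^2=\sum|\hat g(n)|^2w_n^2,\qquad \|g\|_+^2=\sum|\hat g(n)|^2w_n^{-2}.$$
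These two norms are dual. The squared Cameron–Martin norm for $\Xi$ is $\sum|\hat g(n)|^2v_n^{-2}$.

A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim & Pollard, 1990, Lemma 2.6). This applies to the maximizers below, since a nonzero function supported in a short arc differs from each of its nontrivial translates.

**Lemma 1.** *There are $a\in(0,1)$ and a sequence $\tau\to0$ along which the following holds. Each $\alpha\in P$ has a colour $j\in\{1,\dots,m\}$ and a constant $b>0$, neither depending on $\tau$. Let $\psi(y)=a^{1/2}\psi_{j,\tau}(ay)$ be the dilated $j$th filter, regarded as a function on the circle, and let $X=\psi*\Xi$ and $h=\tau^r/a$. There is a nonrandom continuous $G$ such that the maximizer $\xi$ of $S=G+X$ satisfies $\mathrm{pr}(|\xi|\le h)\ge2p$, and, for all $x$ and $t$,*
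$$|2G(x)-G(x+t)-G(x-t)|\le K\Psi(t)+K\|\psi\|_-t^2, \tag{9}$$
*where*
$$\Psi(t)=\sum_{n\ge1}|\hat\psi(n)|\,n^{-1-\alpha}\sin^2(\pi nt).$$

*Proof.* Take $\theta=1/2$. Let $\mathcal X$ be the closure of $C^\infty[0,1]$ in the Fréchet space $C^\beta[0,1]\cap C^1([0,1]\setminus\{\theta\})$. Let $\pi_\tau(R)$ be the probability that the error exceeds $\tau^r$ when $f=|x-\theta|^\alpha+R$. This is continuous in $R$ for the $L^2$ norm, because the law of $Y$ is continuous in total variation.

The closed sets $\{R:\pi_\tau(R)\le1/4\text{ for all }\tau\le1/k\}$, $k\ge1$, cover $\mathcal X$. By Baire's theorem, one of them contains a neighbourhood of a smooth function $R_0$. So there are $a,\kappa>0$ such that $\pi_\tau(R_0+R)\le1/4$ for all $\tau\le1/k$ and all smooth $R$ with $\|R\|_{C^\beta}\le\kappa$ and compact support in $|x-\theta|<a/2$. Mollification and $L^2$ continuity remove the smoothness requirement on $R$. Decreasing $a$, we use the same $a$ throughout $P$.

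Let $I=\{|y|\le1/2-p/4\}$. Let $\chi$ be smooth, equal to one near $I$, and compactly supported in $(-1/2,1/2)$. Take $R(\theta+ay)=a^{-1/2}b\chi(y)B(y)$, with $b$ so small that $\|R\|_{C^\beta}\le\kappa$ with probability at least $3/4$. The selected estimate then has error at most $\tau^r$ with probability at least $1/2$. Hence, for some filter $j$ and sign $\sigma$, the maximum of $\sigma T_jY(\theta+ay)$ over $I$ is attained in $[-h,h]$ with probability at least $1/(4m)=3p$. Pass to a sequence of $\tau$ along which $j$ is constant for each $\alpha\in P$.

On $I$, this process has the law of $\sigma\psi*F+X$, where
$$F(y)=a^{1/2}\chi(y)\{|ay|^\alpha+R_0(\theta+ay)\}.$$
The function $F$ is smooth on the circle away from zero, and $|\hat F(n)|\le K\langle n\rangle^{-1-\alpha}$. Put $\Lambda=\sup_{|y|\ge p/4}|\psi*F(y)|$. Since the support of $\psi$ shrinks, $F$ may be replaced in this supremum by a fixed smooth function. As $w_n\ge b\langle n\rangle^{-2}$, it follows that $\Lambda\le K\|\psi\|_-$.

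Let $\zeta\ge0$ be a fixed smooth function on the circle, zero for $|y|\le p/4$ and one outside $I$. Then $G=\sigma\psi*F-2\Lambda\zeta$ satisfies (9). The maximizer of $X$ is uniform on the circle, so it lies in $I\cap\{|y|\ge p/4\}$ with probability $1-p$. On that event,
$$\max_I(\sigma\psi*F+X)\ge\max X-\Lambda\ge\sup_{y\notin I}S(y).$$
Moreover $S\le\sigma\psi*F+X$, with equality on $[-h,h]$. Thus $\mathrm{pr}(|\xi|\le h)\ge3p-p$. □

Define
$$q(H)=\inf_\nu\|\psi-\psi*\nu\|_-,$$
where $\nu$ ranges over probability measures on $[H,2H]$.

**Lemma 2.** *For $0<H\le1/10$, we have $H\|\psi\|_-/K\le q(H)\le2\|\psi\|_-$.*

*Proof.* Convolution with $\nu$ is a contraction. This gives the upper bound, and also $\|\psi-\psi*\nu^{*k}\|_-\le k\|\psi-\psi*\nu\|_-$. Take $k=\lceil1/(4H)\rceil$. Since $\psi$ is supported in $[-0.1,0.1]$, the function $\psi*\nu^{*k}$ is supported in $[0.15,0.8]$. So $\psi$ is the product of $\psi-\psi*\nu^{*k}$ and a fixed smooth cutoff. Multiplication by the cutoff is bounded on every Sobolev space. It is therefore bounded for $\|\cdot\|_-$, uniformly in $\tau$, because $\|\cdot\|_-^2$ is a positive combination of two fixed squared Sobolev norms. □

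The next lemma shows that an accurate maximizer must usually win by a margin. Cattaneo, Cox, Jansson & Nagasawa (2025) combine the Cameron–Martin theorem with shift invariance to study a maximizer, and margins for random optima appear in Beier & Vöcking (2006). Here the shift is centred at the random maximizer, where it imitates a linear tilt.

**Lemma 3.** *Let $4h\le H\le1/10$, $0<\eta\le1$ and $\lambda=\eta q(H)/(3H)$. With probability at least $2p-K\eta$,*
$$|\xi|\le h\quad\text{and}\quad S(x)\le S(\xi)-\lambda(x-2h)\ \text{ for all }|x|\le H/2. \tag{10}$$

*Proof.* The functions $\psi-\psi*\nu$ form a convex set at distance $q(H)>0$ from zero. By separation there is a real $g$ with $\|g\|_+\le1$ such that $\Gamma=\psi*g$ satisfies
$$\Gamma(0)-\Gamma(-t)\ge q(H)\qquad(H\le t\le2H).$$
Regard $\Gamma$ as a continuous periodic function. The function $\eta\Gamma(x)-\lambda x$ is smaller on $[-2H,-H]$ than at zero, so its maximum over $x\ge-2H$ is attained to the right of $-H$. Translating $g$ to move that point to zero, we obtain
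$$\eta\{\Gamma(x)-\Gamma(0)\}\le\lambda x\qquad(x\ge-H). \tag{11}$$

Let $g_y=g(\cdot-y)$ and $Z(y)=\sum\overline{\hat g_y(n)}\,\hat\Xi(n)v_n^{-2}$. By the Cameron–Martin formula, the law of $\Xi+\eta g_y$ has density
$$\exp\{\eta Z(y)-\tfrac12\eta^2\mathrm{var}\,Z(y)\}$$
relative to that of $\Xi$. Since $\|g\|_+\le1$, we have $\mathrm{var}\,Z(y)\le1$ and $\mathrm{var}\{Z(y)-Z(y')\}\le K|y-y'|^{2\delta}$. For $Z^*=\sup|Z|$, Dudley's entropy bound gives $EZ^*\le K$, and Gaussian concentration then gives $Ee^{Z^*}\le K$. By convexity, $E(e^{\eta Z^*}-1)\le K\eta$.

On a finite grid in $[-H/2,H/2]$, let $x_0$ maximize $S(x)$ and let $x_\lambda$ maximize $S(x)+\lambda x$. Then $x_0\le x_\lambda$. If $x_\lambda=y$, then (11) gives, at each other grid point,
$$S(x)+\eta\Gamma(x-y)\le S(x)+\lambda(x-y)+\eta\Gamma(0)<S(y)+\eta\Gamma(0).$$
Thus replacing $\Xi$ by $\Xi+\eta g_y$ makes $x_0=y$, and
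$$\mathrm{pr}(x_\lambda=y)\le E\{1(x_0=y)e^{\eta Z^*}\}.$$
Summing over $y>3h/2$ and using $x_0\le x_\lambda$, we get $\mathrm{pr}(x_0\le3h/2<x_\lambda)\le K\eta$.

As the grid becomes dense, its maximizers converge almost surely to those over the whole interval. For the latter, Fatou's lemma gives $\mathrm{pr}(x_0\le h,\ x_\lambda>2h)\le K\eta$. If $|\xi|\le h$, then $x_0=\xi$. If also $x_\lambda\le2h$, then $S(x)\le S(x_\lambda)-\lambda(x-x_\lambda)$ implies (10). □

**Lemma 4.** *Let $C=96m$. If $H\ge6h$ and $H\to0$ with $\tau$, then $q(CH)\le K\Psi(t)$ for all $t\in[H,2H]$.*

*Proof.* Apply Lemma 3 with $CH$ in place of $H$, choosing the constant $\eta$ so that (10) has probability at least $p$. Let $S_y(x)=G(x-y)+X(x)$, with maximizer $\xi_y$. Let $\Omega_y$ be the event (10) for the process $S_y(y+\cdot)$.

Put $M=24m=2/p$. The probabilities of $\Omega_0,\Omega_t,\dots,\Omega_{(M-1)t}$ sum to at least two. By Bonferroni's inequality and stationarity, $\mathrm{pr}(\Omega_0\cap\Omega_y)\ge M^{-2}$ for some $y=it$ with $1\le i<M$. On this event $y-h\le\xi_y\le y+h\le CH/2$, so
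$$S(\xi)-S(\xi_y)\ge\lambda(y-3h)\ge\lambda H/2=\eta q(CH)/(6C).$$
The left side is always nonnegative. Hence $q(CH)\le KE\{S(\xi)-S(\xi_y)\}$.

By stationarity, $(\xi_y-y,S_y(\xi_y))$ has the law of $(\xi,S(\xi))$. The maximum $S(\xi)$ is integrable, as $S$ is a continuous Gaussian process. Since $S(\xi_y)=S_y(\xi_y)+G(\xi_y)-G(\xi_y-y)$, we obtain
$$E\{S(\xi)-S(\xi_y)\}=E\{G(\xi)-G(\xi+y)\}.$$
The same identity at $-y$ shows that $E\{G(\xi)-G(\xi-y)\}\ge0$. Adding, and using (9) and $\Psi(it)\le i^2\Psi(t)$, gives
$$q(CH)\le K\Psi(t)+K\|\psi\|_-H^2.$$
By Lemma 2 the last term is at most $KHq(CH)$, and so can be absorbed on the left. □

**Lemma 5.** *There are $H\in[\tau^r,K\tau^r]$, a probability measure $\nu$ on $[H,2H]$, a positive integer $N\in[\tau^{9\delta-r},\tau^{-3}]$, and a set $\mathcal E$ of at least $\tau^{18\delta}N$ integers in $[N,2N)$, such that*
$$|\hat\psi(n)|\ge\tfrac12\tau^{2\delta}QN^\alpha\quad(n\in\mathcal E),\qquad\text{where }Q=\|\psi-\psi*\nu\|_->0.$$

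*Proof.* Consider $H=6C^ih$ for $0\le i\le r/\delta+1$. By Lemma 2, both $q(H)$ and $q(CH)$ lie between $\tau^r\|\psi\|_-/K$ and $2\|\psi\|_-$. So $q(CH)\ge\tau^\delta q(H)$ for at least one of these $H$. For that $H$, choose $\nu$ with $Q\le2q(H)$. Put $\mu_n=1-\hat\nu(n)$ and $d_n=|\hat\psi(n)\mu_n|$, so that $\sum_{n\ge1}d_n^2w_n^2\le Q^2$.

For $n\ge1$,
$$2\int\sin^2(\pi nt)\,\nu(dt)=\mathrm{Re}\,\mu_n\le K\min(1,nH)|\mu_n|.$$
This is immediate when $nH>1/8$, and otherwise follows from $1-\cos y\le y\sin y$ on $[0,\pi/2]$. Integrating Lemma 4 against $\nu$ therefore gives
$$\tau^\delta Q\le K\sum_{n\ge1}d_n\,n^{-1-\alpha}\min(1,n\tau^r). \tag{12}$$
Since $w_n\ge\tau n^{-\delta}$, the Cauchy–Schwarz inequality bounds the part with $n>\tau^{-3}$ by $KQ\tau^{1/2-3\delta}=o(\tau^\delta Q)$.

For $1\le n\le2\tau^{-3}$,
$$w_n\ge\tau^{7\delta}\max(n^{-\alpha-1/2},\tau). \tag{13}$$
On this range the numbers $z_n=\tau^{7\delta}d_nn^{-\alpha-1/2}/Q$ thus satisfy $\sum z_n^2\le1$, while (12) gives
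$$\sum_{1\le n\le\tau^{-3}}z_nn^{-1/2}\min(1,n\tau^r)\ge\tau^{8\delta}/K.$$
There are $O(L)$ octaves in this sum. Hence, for some power of two $N\le\tau^{-3}$,
$$\min(1,N\tau^r)\,N^{-1/2}\sum_{N\le n<2N}z_n\ge2\tau^{9\delta}.$$
By Cauchy–Schwarz, $N\tau^r\ge\tau^{9\delta}$. Let $\mathcal E$ be the set of $n$ in this octave with $z_n\ge\tau^{9\delta}N^{-1/2}$. Then
$$\tau^{9\delta}\le N^{-1/2}\sum_{n\in\mathcal E}z_n\le(|\mathcal E|/N)^{1/2}.$$
On $\mathcal E$ we have $2|\hat\psi(n)|\ge d_n\ge\tau^{2\delta}QN^\alpha$. □

**Lemma 6.** *Let $\alpha,\alpha'\in P$, possibly equal, have the same colour. Mark with primes the quantities belonging to $\alpha'$. Then*
$$Q'/Q\ge\tau^{57\delta}\min(1,N\tau^{r'})\max(N^{\alpha-\alpha'},\ \tau N^{\alpha+1/2}).$$

*Proof.* The two orders share the same $\psi$. Put $\eta=\tau^{38\delta}$. We claim that, on at least half of $\mathcal E$,
$$|\mu_n'|\ge\eta\min(1,NH'). \tag{14}$$
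If $NH'<1/16$, then $|\mu'_n|\ge\int\sin(2\pi nt)\,\nu'(dt)\ge4NH'$ throughout $[N,2N)$.

Suppose that $NH'\ge1/16$. The squared norm of $1-e^{2\pi int}$ in $L^2(\nu')$ is $2\,\mathrm{Re}\,\mu'_n$. If $|\mu'_n|\le\eta$ and $|\mu'_{n+l}|\le\eta$, the norm of $1-e^{2\pi ilt}$ is therefore at most $(8\eta)^{1/2}$. For $0\le l\le1/(4H')$ this norm is at least $4lH'$, so $l\le\eta^{1/2}/H'$. Cover $[N,2N)$ by intervals of length $1/(4H')$. The number of its integers with $|\mu'_n|\le\eta$ is then at most
$$(4NH'+1)(1+\eta^{1/2}/H')\le20N(H'+\eta^{1/2})\le KN\tau^{19\delta}.$$
This is less than $|\mathcal E|/2$, proving the claim.

Now restrict the sum $Q'^2=\sum|\hat\psi(n)\mu_n'|^2w_n'^2$ to the part of $\mathcal E$ where (14) holds. Lemma 5, (14) and (13) for $\alpha'$ give the asserted bound with the factor $\tau^{(9+2+38+7)\delta}/K$, which exceeds $\tau^{57\delta}$. □

*Proofs of Theorems 1 and 3.* We prove necessity in Theorem 3, which includes necessity in Theorem 1. Call $\alpha_1<\dots<\alpha_k$ a *chain* if $\rho(\alpha_1)\ge\dots\ge\rho(\alpha_k)>0$. Consider a chain of one colour in $P$, with corresponding quantities $r_i,N_i,Q_i$. Since $N_i\ge\tau^{9\delta-r_i}$, the first term of the maximum in Lemma 6 gives
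$$Q_{i-1}/Q_i\ge\tau^{80\delta+r_{i-1}-r_i-r_i(\alpha_i-\alpha_{i-1})}\qquad(2\le i\le k),$$
and the second gives
$$Q_k/Q_1\ge\tau^{80\delta+1-r_1(\alpha_1+1/2)}.$$
The left sides have product one. As $\tau\to0$, the exponents must therefore have a nonnegative sum. With $\alpha_0=1/2$, this says that
$$r_k+\sum_{i=1}^kr_i(\alpha_i-\alpha_{i-1})\le1+80k\delta.$$
Let $\delta\to0$ along a sequence on which the colouring of $P$ is constant. Every chain of one colour in $P$ then satisfies
$$\rho(\alpha_k)+\sum_{i=1}^k\rho(\alpha_i)(\alpha_i-\alpha_{i-1})\le1. \tag{15}$$
The finite set $P$ was arbitrary. By compactness of $\{1,\dots,m\}^{(0,1)}$, there is a colouring of all of $(0,1)$ with this property. Let $\rho_j$ equal $\rho$ on colour $j$ and zero elsewhere, so that $\rho=\max_j\rho_j$. The case $k=1$ of (15) gives $\rho_j\le\rho_0$, and hence (3).

To prove (4) for $\rho_j$, fix $\alpha>1/2$ with $\bar\rho_j(\alpha)>\eta>0$, and take a partition $1/2=t_0<\dots<t_l=\alpha$. For $1\le i\le l$, choose $\gamma_i\ge t_i$ with $\rho_j(\gamma_i)>\bar\rho_j(t_i)-\eta$. The nonincreasing step function
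$$v(t)=\max\{\rho_j(\gamma_i):\gamma_i\ge t\}$$
exceeds $\bar\rho_j(t_i)-\eta$ on $(t_{i-1},t_i]$. It agrees with $\rho_j$ at the right endpoints of its steps, and these endpoints form a chain of colour $j$. Stop that chain at its first point not below $\alpha$. Then (15) gives $v(\alpha)+\int_{1/2}^\alpha v\le1$. Refining the partition and letting $\eta\to0$ proves (4) wherever $\bar\rho_j>0$. It follows by a limit that $\int_{1/2}^1\bar\rho_j\le1$, so (4) also holds where $\bar\rho_j=0$.

Sufficiency in Theorem 1 follows from Theorem 2, since $u\ge\rho$.

For sufficiency in Theorem 3, construct the filter (5) from each $\rho_j$, with corresponding function $u_j$. Take $s\in\mathcal S$ of order $\tau^{1/2}$. By (6) and (7),
$$\hat\alpha=\frac{\log\max|\phi_s*Y|}{\log s}=\alpha+O_p(1/L).$$
List the countably many discontinuity points of $u_1,\dots,u_m$. Let $\tilde\alpha$ be the first listed point within $L^{-1/2}$ of $\hat\alpha$, or $\hat\alpha$ if there is none. If $\alpha$ is listed, then $\mathrm{pr}(\tilde\alpha=\alpha)\to1$. Otherwise $\tilde\alpha$ converges in probability to $\alpha$, at which every $u_j$ is continuous. Select a $j$ that maximizes $u_j(\tilde\alpha)$, taking $j=1$ if $\tilde\alpha\notin(0,1)$. With probability tending to one this choice maximizes $u_j(\alpha)$, and Theorem 2 gives the required profile. The last assertion of Theorem 3 follows from part (a) of the Corollary. □

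## References

Arias-Castro, E., Qiao, W. & Zheng, L. (2021). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870.

Beier, R. & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**, 855–881.

Canny, J. (1986). A computational approach to edge detection. *IEEE Trans. Pattern Anal. Mach. Intell.* **8**, 679–698.

Cattaneo, M. D., Cox, G. F., Jansson, M. & Nagasawa, K. (2025). Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.

Dachian, S., Kordzakhia, N., Kutoyants, Yu. A. & Novikov, A. (2018). Estimation of cusp location of stochastic processes: a survey. *Statist. Inference Stoch. Process.* **21**, 345–362.

Donoho, D. L. & Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.

Eddy, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8**, 870–882.

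Ehm, W. (1996). Adaptive kernel estimation of a cusp-shaped mode. In *Applied Mathematics and Parallel Computing*. Heidelberg: Physica.

Goldenshluger, A., Juditsky, A., Tsybakov, A. & Zeevi, A. (2008). Change-point estimation from indirect observations. 2. Adaptation. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 819–836.

Goldenshluger, A., Tsybakov, A. & Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350–372.

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *Adv. Neural Inf. Process. Syst.* **32**.

Kim, J. & Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Klemelä, J. (2005). Adaptive estimation of the mode of a multivariate density. *J. Nonparam. Statist.* **17**, 83–105.

Müller, H. G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737–761.

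Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**, 503–521.

Raimondo, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.* **26**, 1379–1397.

Wang, Y. (1995). Jump and sharp cusp detection by wavelets. *Biometrika* **82**, 385–397.
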